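\documentclass[preprint,number,times]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Linear model predictive control with a large guaranteed domain of attraction:
worst-case size of convex formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

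\begin{abstract}
Polyhedral control Lyapunov functions, implicit invariant sets and linear matrix inequalities
are used in linear model predictive control to obtain a large domain of attraction without a
long horizon. We study how large the resulting optimization problem has to be. The formulations
considered have linear, second-order cone or semidefinite constraints, jointly affine in the
state and the decision variables, and their initial feasibility guarantees constraint
satisfaction and convergence. For all $n\geq4$ and $\gamma\geq1$ there is a stable single-input
plant with $n$ states and unit box constraints on which any such formulation, if feasible on the
maximal controllable set scaled by $1/\gamma$, has size at least
$c\exp\big(cn/(\gamma^2\ln(2\gamma)\ln^2n)\big)$, where $c>0$ is an absolute constant.
The exponent is optimal up to logarithmic factors: for $\gamma\geq4$, every stabilizable plant
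with symmetric constraints admits a linear programming formulation, with time-varying data, of
size $\exp\big(O((1+n/\gamma^2)\ln\gamma)\big)$.
If a second, one-sided input is allowed, the worst-case size is at least $c\exp(cn/\ln^2n)$,
however large $\gamma$ is. No complexity-theoretic assumption is used.
The main tool is an exponentially accurate approximation of smoothed positive semidefinite
matrix functions on the discrete cube by squares of low degree.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A model predictive control (MPC) algorithm computes each input by solving an optimization problem
that depends on the current state. With suitable terminal ingredients, feasibility of the first
problem guarantees that the constraints hold forever and that the state tends to the
origin~\cite{mayne}. The set of feasible initial states is then a guaranteed domain of attraction
(DoA). It cannot exceed the maximal controllable set $\mc X_\infty$. With the classical terminal
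sets~\cite{gilbert}, it may come close to $\mc X_\infty$ only for long horizons.

Grammatico and Pannocchia~\cite{source} proposed to remove this trade-off by means of a polyhedral
control Lyapunov function (PCLF)~\cite{blanchini} whose level set approximates $\mc X_\infty$.
Their controllers solve a quadratic program and have that level set as DoA for every horizon.
Better terminal costs for large terminal sets have since been found~\cite{johansson,mulagaleti}.
The computational effort then depends on the description of the terminal set, and many compact
descriptions are available. They include implicit invariant sets~\cite{anevlavis}, convex hulls of
ellipsoids~\cite{hu} and ellipsoids optimized on line~\cite{kothare}. Auxiliary variables can
shorten the description of a polytope exponentially~\cite{bental}, so counting facets does not
reveal the limits of this approach.

The aim of this paper is to decide whether a large guaranteed DoA can always be obtained from a
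small convex problem. We allow any horizon, any cost, any number of auxiliary variables and
unlimited off-line computation. The constraints must form a linear matrix inequality (LMI) in the
state and the decision variables, and the size is the order of this LMI. For a quadratic program,
the size is the number of inequalities. Suppose that the guaranteed DoA has to contain
$\gamma^{-1}\mc X_\infty$, where $\gamma\geq1$. We prove the following for $n\geq4$ states, with an
absolute constant $c>0$.
\begin{enumerate}
\item[(i)] For some stable single-input plant with unit box constraints, which depends on $n$ and
$\gamma$, the size is at least $c\exp\big(cn/(\gamma^2\ln(2\gamma)\ln^2n)\big)$
(Theorem~\ref{thm:sym}).
\item[(ii)] For $\gamma\geq4$ and every stabilizable plant with symmetric constraints, size
$\exp\big(O((1+n/\gamma^2)\ln\gamma)\big)$ suffices if the problem data may vary with time
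(Theorem~\ref{thm:upper}).
\item[(iii)] If the origin may lie on the boundary of the input set, as in~\cite{source}, then for
every $\gamma$ some stable two-input plant requires size $c\exp(cn/\ln^2n)$
(Theorem~\ref{thm:onesided}).
\end{enumerate}
Thus, under symmetric constraints, the best factor $\gamma$ that polynomial size can guarantee for
all plants is $\sqrt n$, up to logarithms. With one-sided inputs, polynomial size guarantees no
factor at all.

Recent hardness results in constrained control concern verification. Checking control invariance of
a polytope is coNP-complete~\cite{villanueva}, and global stability of a given linear MPC loop is
undecidable~\cite{lofberg}. These results do not exclude small formulations that are hard to find.
The closest earlier work is on extended formulations~\cite{yannakakis,gouveia,fiorini}. For linear
constraints, strong lower bounds are known for approximations~\cite{braun,kothari}, and there is
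an explicit polytope in $\bbR^m$ whose exact descriptions have size
$\exp(\Omega(m/\ln m))$~\cite{goos}. For semidefinite constraints, Lee, Raghavendra and
Steurer~\cite{lee} proved the bound $\exp(\Omega(k^{2/13}))$ for the cut polytope on $k$ vertices,
and quasi-polynomial bounds for certain constant-factor approximations. Counting arguments give
much larger bounds for unstructured sets, both for exact semidefinite descriptions~\cite{briet} and
for approximate linear ones~\cite{litvak}. They do not apply to the plants used here, which are
specified by polynomially many bits. We therefore prove a new lower bound for semidefinite
descriptions. As a by-product, it gives explicit $0/1$ polytopes in $\bbR^m$ that require size
$\exp(\Omega(m/\ln^2m))$ (Corollary~\ref{cor:codes}).

Section~\ref{sec:statement} states the problem and collects known tools.
Section~\ref{sec:method} proves the approximation theorem on which the lower bounds rest, and
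Section~\ref{sec:size} turns it into a bound on size. Section~\ref{sec:upper} gives the formulation
in (ii). The plants in (i) and (iii) are constructed in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix or the
cardinality of a set. For a symmetric matrix, $M\succeq0$ means positive semidefinite (PSD). The
identity matrix is $\mathrm I$, and $[m]\doteq\{1,\dots,m\}$. For $y\in\bbR^m$ and $S\subseteq[m]$
we write $y^S\doteq\prod_{j\in S}y_j$. Unless stated otherwise, $\E$ is the average over
$y\in\{-1,1\}^m$.

\section{Problem statement and technical background}\label{sec:statement}

The plant and its constraints are
\begin{equation}\label{eq:plant}
x^+=Ax+Bu,\qquad x(k)\in\bbX\subset\bbR^n,\quad u(k)\in\bbU\quad\forall k\in\bbN .
\end{equation}
Here $\bbX$ and $\bbU$ are compact and convex, the origin is interior to $\bbX$, and $0\in\bbU$.
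A trajectory that satisfies \eqref{eq:plant} is called admissible. The maximal controllable set
$\mc X_\infty$ consists of the initial states of the admissible trajectories with $x(k)\to0$.
It is convex. The constraints are called \emph{symmetric} if $\bbX=-\bbX$, $\bbU=-\bbU$ and the
origin is also interior to $\bbU$.

\subsection{Convex formulations and their size}

\begin{defn}\label{def:size}
A set $\mc D$ has size at most $r$, where $r\geq1$ is an integer, if
\begin{equation}\label{eq:lift}
\mc D=\{x\mid\exists\,\mathbf u:\ \Lambda(x,\mathbf u)\succeq0,\ \Lambda_0(x,\mathbf u)=0\}
\end{equation}
for affine maps $\Lambda$ and $\Lambda_0$, where $\Lambda$ takes values in the symmetric $r\times r$
matrices. The dimension of $\mathbf u$, the number of equalities and the real coefficients are
unrestricted.
\end{defn}

A linear inequality contributes $1$ to the size, and a constraint $|z|\leq t$ with $z\in\bbR^l$
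contributes $l+1$. Affine images and intersections with affine subspaces do not increase the size.

\begin{defn}\label{def:mpc}
A convex formulation of size $r$ solves, at each time $k$, a problem $\bbP_k(x)$ whose constraints
have the form in \eqref{eq:lift}, with order at most $r$. It applies an input determined by the
solution. The cost is arbitrary and the data may depend on $k$. The domain $\mc D$ of the
formulation is the set of states for which $\bbP_0(x)$ is feasible. The formulation is safe if,
from every $x\in\mc D$, the closed loop remains feasible and admissible and converges to the origin.
\end{defn}

The domain of a safe formulation of size $r$ is a subset of $\mc X_\infty$ of size at most $r$.
We ask how small $r$ can be when
\begin{equation}\label{eq:sandwich}
\gamma^{-1}\mc X_\infty\subseteq\mc D\subseteq\mc X_\infty .
\end{equation}

\begin{rem}
Our lower bounds hold for every set $\mc D$ that satisfies \eqref{eq:sandwich}. They therefore
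cover standard MPC with any horizon and a polyhedral or ellipsoidal terminal set, and the
constructions in \cite{johansson,mulagaleti,anevlavis,hu,kothare}. They also cover all the
controllers of~\cite{source}, whose domain is the level set of the PCLF.
\end{rem}

The next lemma is the standard factorization theorem~\cite{yannakakis,gouveia,fiorini}. The one
after it is a rescaling of the kind used in~\cite{briet,lee}.

\begin{lem}\label{lem:factor}
Let $\mc D$ have size at most $r$, let $x_i\in\mc D$, and let $f_k$ be affine functions that are
nonnegative on $\mc D$. Then $f_k(x_i)=\tr(F_iZ_k)$ for some PSD matrices $F_i,Z_k$ of order $r+1$.
\end{lem}
\begin{pf}
Let $W$ be the set of feasible pairs $w=(x,\mathbf u)$, and let $w_0$ be in its relative interior.
The kernel of $\Lambda(w_0)$ is contained in that of $\Lambda(w)$ for all $w\in W$, hence for all
$w$ in the affine hull of $W$. On this hull, the LMI restricted to the range of $\Lambda(w_0)$
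describes $W$ and is strictly feasible. By semidefinite duality there are $Z_k'\succeq0$ and
$c_k\geq0$ with $f_k(x)=\tr(\Lambda(w)Z_k')+c_k$ on $W$. Choose $w_i=(x_i,\mathbf u_i)\in W$, and set
$F_i=\operatorname{diag}(\Lambda(w_i),1)$ and $Z_k=\operatorname{diag}(Z_k',c_k)$. \qed
\end{pf}

\begin{lem}\label{lem:scale}
Let $F_i,Z_k$ be finite families of PSD matrices of order $r$ with $\tr(F_iZ_k)\leq2$. The same
numbers $\tr(F_iZ_k)$ can be obtained from PSD matrices of order at most $r$ with $|F_i|\leq r$ and
$|Z_k|\leq2$.
\end{lem}
\begin{pf}
The claim is trivial if all $F_i$ vanish. Otherwise, restrict all matrices to the range of
$\sum_iF_i$, and let $\bar F$ maximize the determinant over $\conv\{F_i\}$. Replacing $F_i$ by
$\bar F^{-1/2}F_i\bar F^{-1/2}$ and $Z_k$ by $\bar F^{1/2}Z_k\bar F^{1/2}$, we may assume
$\bar F=\mathrm I$. First-order optimality gives $\tr(F_i-\mathrm I)\leq0$. Moreover,
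$\tr Z_k=\tr(\bar FZ_k)\leq2$. Finally, $|M|\leq\tr M$ for $M\succeq0$. \qed
\end{pf}

\subsection{Preliminaries on functions of sign vectors}

The scalar versions of the following facts can be found in~\cite{odonnell}. A matrix-valued function
on $\{-1,1\}^m$ has a unique expansion $F(y)=\sum_{S\subseteq[m]}\hat F(S)y^S$. Its degree is the
largest $|S|$ with $\hat F(S)\neq0$, and $F^{\leq d}$ is the sum of the terms with $|S|\leq d$.
We set
\begin{align}
\|F\|^2&\doteq\E|F(y)|^2=\sum_S|\hat F(S)|^2,\notag\\
\mc E(F)&\doteq\sum_S|S|\,|\hat F(S)|^2=\frac14\sum_{j=1}^m\E|F(y)-F(y^{(j)})|^2,\label{eq:energy}
\end{align}
where $y^{(j)}$ is $y$ with the $j$th sign reversed. The function $F$ is called PSD if
$F(y)\succeq0$ for all $y\in\{-1,1\}^m$.

The expansion also defines $F(v)$ for $v\in[-1,1]^m$. This is the expectation of $F(y')$ when the
signs $y_j'$ are independent with means $v_j$. The smoothing operator is
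\[
(T_tF)(y)\doteq F(e^{-t}y)=\sum_Se^{-t|S|}\hat F(S)y^S,\qquad t\geq0 .
\]
It preserves the PSD order, does not increase $\|\cdot\|$, and satisfies $T_sT_t=T_{s+t}$.

Bonami's inequality~\cite[Ch.~9]{odonnell} states that
$(\E f^4)^{1/2}\leq\sum_S3^{|S|}\hat f(S)^2$ for scalar $f$. Applying it to each entry, and using the
triangle inequality for the sum of the squared entries, gives
\begin{equation}\label{eq:bonami}
\|F\|_4^2\doteq\big(\E|F(y)|^4\big)^{1/2}\leq\sum_S3^{|S|}|\hat F(S)|^2 .
\end{equation}

For a given order $r$, let $\mc K_d$ be the set of functions $\Phi^\top\Phi$, where $\Phi$ has $r$
columns, any number of rows, and degree at most $d$. Stacking rows shows that $\mc K_d$ is a convex
cone. Hence the distance $\dist(\cdot,\mc K_d)$ in the norm $\|\cdot\|$ is continuous and sublinear.
The members of $\mc K_d$ are PSD and have degree at most $2d$.

\section{Proposed approximation method}\label{sec:method}

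Following the general strategy of~\cite{lee}, we approximate a PSD function by an element of
$\mc K_d$. The degree obtained in~\cite{lee} is polynomial in the inverse of the error, whereas we
need it to be nearly logarithmic. To achieve this, we split the smoothed function into a part that
is very close to $\mc K_d$ and some moderately small remainders. The remainders are again PSD, so
the splitting can be repeated on them.

Throughout, $L=2^{J-1}$ for an integer $J\geq1$, and
\begin{equation}\label{eq:d}
d=d(L)\doteq4000\,L\,(\log_2L+2)^2 .
\end{equation}

\subsection{Supporting results}

For $t>0$ and $I\subseteq[m]$ define
\begin{equation}\label{eq:K}
(K_{t,I}G)(y)\doteq(1-e^{-2t})^{|I|/2}\sum_{S\supseteq I}e^{-t|S\setminus I|}\,\hat G(S)\,y^{S\setminus I}.
\end{equation}
The following identity is Parseval's formula for biased signs~\cite[Ch.~8]{odonnell}. In quantum
information, the $K_{t,I}$ are the Kraus operators of amplitude damping~\cite[Ch.~8]{nielsen}.

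\begin{lem}\label{lem:split}
For every matrix-valued $G$,
\[
T_t(G^\top G)=\sum_{I\subseteq[m]}(K_{t,I}G)^\top(K_{t,I}G).
\]
In particular, $T_t\mc K_d\subseteq\mc K_d$.
\end{lem}
\begin{pf}
Fix $y$, and let the signs $y_j'$ be independent with means $e^{-t}y_j$. Write
$y_j'=e^{-t}y_j+(1-e^{-2t})^{1/2}\chi_j$. The $\chi_j$ are independent, with mean $0$ and
variance $1$, so the products $\chi^I$ are orthonormal. Expanding each monomial gives
$G(y')=\sum_I(K_{t,I}G)(y)\chi^I$. The identity follows by taking the expectation of
$G(y')^\top G(y')$. The last claim holds because $K_{t,I}$ does not raise the degree. \qed
\end{pf}

For $w>0$ let $g_w(a)\doteq1-w/a$ if $a>w$, and $g_w(a)\doteq0$ if $0\leq a\leq w$. This function is
applied to a PSD matrix through its eigenvalues.

\begin{lem}\label{lem:layers}
Let $F$ be PSD and $G_w(y)\doteq g_w(F(y))$. Then $0\preceq G_w\preceq\mathrm I$ and
\begin{equation}\label{eq:layers}
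F=3\int_0^\infty G_w^2\,dw,\qquad
\int_0^\infty w\|G_w\|^2dw=\frac{\|F\|^2}{12},\qquad
\int_0^\infty w\,\mc E(G_w)\,dw\leq\frac{\mc E(F)}4 .
\end{equation}
Moreover, if $0\preceq H_w(y)\preceq\mathrm I$ is continuous in $w$ and vanishes for large $w$, then
\begin{equation}\label{eq:merge}
\Big\|3\int_0^\infty H_w\,dw\Big\|^2\leq18\int_0^\infty w\,\E\tr H_w\,dw .
\end{equation}
\end{lem}
\begin{pf}
The two equalities follow from $\int g_w(a)^2dw=a/3$ and $\int wg_w(a)^2dw=a^2/12$.
The derivative of $g_w(a)$ with respect to $a$ is $w/a^2$ for $w<a$ and $0$ for $w>a$. Its norm in
$L^2(w\,dw)$ equals $1/2$. By Minkowski's inequality,
\[
\int_0^\infty w\,(g_w(a)-g_w(a'))^2dw\leq(a-a')^2/4 .
\]
If $M$ and $M'$ have orthonormal eigenvectors $p_i,p_l'$ with eigenvalues $a_i,a_l'$, then for every
function $g$,
\[
|g(M)-g(M')|^2=\sum_{i,l}(g(a_i)-g(a_l'))^2(p_i^\top p_l')^2 .
\]
Hence $\int w|g_w(M)-g_w(M')|^2dw\leq|M-M'|^2/4$. With \eqref{eq:energy}, this gives the inequality
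in \eqref{eq:layers}.

The left side of \eqref{eq:merge} equals $18\int_0^\infty\int_0^w\E\tr(H_{w'}H_w)\,dw'\,dw$, and
$\tr(H_{w'}H_w)\leq\tr H_w$. \qed
\end{pf}

The squared coefficients in \eqref{eq:K} are probabilities in the following process. Each element
of a set $S\subseteq[m]$ has an independent exponential lifetime of rate $2$. Time is divided into
consecutive stages $j=0,\dots,J$, with lengths and thresholds
\[
s_j\doteq2^j/L,\qquad b_j\doteq2000\cdot2^j(j+1)^2 .
\]
Thus $s_J=2$ and $b_J=d$. Let $I_j$ be the set of elements that die during stage $j$, and let $R$ be
the set of those that survive all stages. The history $(I_0,\dots,I_j)$ is \emph{rejected at stage
$j$} if $j$ is the first index with $|I_j|>b_j$. The history $(I_0,\dots,I_J)$ is \emph{accepted} if
there is no such index. Probability and expectation for this process are written $\Pr_S$ and $\E_S$.

\begin{lem}\label{lem:test}
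For every $S\subseteq[m]$ and $1\leq j\leq J$,
\begin{align}
\Pr\nolimits_S(\text{rejected at stage }0)&\leq|S|/(1000L),\label{eq:t0}\\
\Pr\nolimits_S(\text{rejected at stage }j)&\leq\exp(-400\cdot2^j),\label{eq:tj}\\
\E_S\big[27^{|R|}\,\mathbf 1_{\rm accepted}\big]&\leq2^d .\label{eq:tacc}
\end{align}
\end{lem}
\begin{pf}
Since $\E_S|I_0|\leq2|S|/L$ and $b_0=2000$, Markov's inequality gives \eqref{eq:t0}.

Let $\pi_j$ be the probability that a given element dies during stage $j$. The density of the
lifetime is decreasing and $s_j=2s_{j-1}$, so $\pi_j\leq2\pi_{j-1}$. Put $a=j+1\geq2$ and
$\nu=1/(4a)$. Then
\[
\E_S\big[(1+\nu)^{|I_j|}(1-2\nu)^{|I_{j-1}|}\big]=(1+\nu\pi_j-2\nu\pi_{j-1})^{|S|}\leq1 .
\]
Rejection at stage $j$ implies $|I_j|>b_j$ and $|I_{j-1}|\leq b_{j-1}$. In that case the logarithm of
the variable in brackets is at least
\begin{align*}
b_j(\nu-\nu^2/2)-b_{j-1}(2\nu+4\nu^2)
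&=2000\cdot2^j\big[a^2(\nu-\nu^2/2)-(a-1)^2(\nu+2\nu^2)\big]\\
&\geq2000\cdot2^j\big[(2a-1)\nu-\tfrac52a^2\nu^2\big]\\
&\geq2000\cdot2^j\big[\tfrac38-\tfrac5{32}\big]\geq400\cdot2^j .
\end{align*}
Markov's inequality gives \eqref{eq:tj}.

An element that is alive at the start of stage $J$ survives it with probability $e^{-4}$. Since
$27e^{-4}+\frac12<1$, independence gives $\E_S[27^{|R|}2^{-|I_J|}]\leq1$. Acceptance implies
$|I_J|\leq d$, and \eqref{eq:tacc} follows. \qed
\end{pf}

\subsection{One splitting step}

Let $\tau_j\doteq1/L+s_0+\dots+s_j=2^{j+1}/L$, so that $\tau_J=4$. Define
\[
\eta_0\doteq0.03,\qquad\eta_j\doteq2\exp(-200\cdot2^j)\quad(j\geq1),\qquad
\delta\doteq2\sqrt r\,(2/3)^d .
\]

\begin{lem}\label{lem:step}
For every PSD function $F$ of order $r$ there are PSD functions $F_*,F_0,\dots,F_J$ such that
\[
T_4F=F_*+\sum_{j=0}^JT_{4-\tau_j}F_j,\qquad
\|F_j\|\leq\eta_j\|F\|,\qquad\dist(F_*,\mc K_d)\leq\delta\|F\| .
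\]
\end{lem}
\begin{pf}
(\emph{Decomposition})
Let $\tilde F=T_{1/L}F$. Since $ae^{-2a/L}\leq L/(2e)$ for $a\geq0$, we have
$\mc E(\tilde F)\leq L\|F\|^2/(2e)$. Let $G_w=g_w(\tilde F)$. For a history $h=(I_0,\dots,I_j)$ put
\[
G_{w,h}\doteq K_{s_j,I_j}\cdots K_{s_0,I_0}G_w .
\]
By \eqref{eq:K}, the coefficient $\hat G_{w,h}(R)$ vanishes unless $R,I_0,\dots,I_j$ are pairwise
disjoint. When they are, and $S$ is their union,
\begin{equation}\label{eq:prob}
|\hat G_{w,h}(R)|^2=\Pr\nolimits_S(h)\,|\hat G_w(S)|^2 .
\end{equation}
Let $H_{w,j}$ be the sum of $G_{w,h}^\top G_{w,h}$ over the histories rejected at stage $j$. Let
$\Phi_w$ be obtained by stacking the $G_{w,h}$ over the accepted histories. Apply
Lemma~\ref{lem:split} stage by stage, each time to the histories not yet rejected. This gives
\[
T_{4-1/L}(G_w^2)=\Phi_w^\top\Phi_w+\sum_{j=0}^JT_{4-\tau_j}H_{w,j}.
\]
By \eqref{eq:layers}, the required identity holds with
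\[
F_*\doteq3\int_0^\infty\Phi_w^\top\Phi_w\,dw,\qquad F_j\doteq3\int_0^\infty H_{w,j}\,dw .
\]

(\emph{Rejected parts})
The sum of $G_{w,h}^\top G_{w,h}$ over all histories $(I_0,\dots,I_j)$ is
$T_{\tau_j-1/L}(G_w^2)\preceq\mathrm I$. Hence $0\preceq H_{w,j}\preceq\mathrm I$, and
\eqref{eq:merge} applies. By \eqref{eq:prob},
\[
\E\tr H_{w,j}=\sum_S\Pr\nolimits_S(\text{rejected at stage }j)\,|\hat G_w(S)|^2 .
\]
Using \eqref{eq:t0}, \eqref{eq:tj} and \eqref{eq:layers}, we obtain
\begin{align*}
\|F_0\|^2&\leq\frac{18}{1000L}\cdot\frac{\mc E(\tilde F)}4\leq\frac{18}{8000e}\|F\|^2\leq\eta_0^2\|F\|^2,\\
\|F_j\|^2&\leq\frac{18}{12}\exp(-400\cdot2^j)\|\tilde F\|^2\leq\eta_j^2\|F\|^2\qquad(j\geq1).
\end{align*}

(\emph{Accepted part})
By \eqref{eq:prob} and \eqref{eq:tacc},
\[
\sum_R27^{|R|}|\hat\Phi_w(R)|^2\leq2^d\|G_w\|^2 .
\]
Let $\Psi_w=\Phi_w^{\leq d}$. By \eqref{eq:bonami}, both $\|\Phi_w\|_4^2$ and $\|\Psi_w\|_4^2$ are at
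most $2^d\|G_w\|^2$, while $\|\Phi_w-\Psi_w\|_4^2\leq9^{-d}2^d\|G_w\|^2$. The Cauchy--Schwarz
inequality gives
\[
\|\Phi_w^\top\Phi_w-\Psi_w^\top\Psi_w\|
\leq\|\Phi_w-\Psi_w\|_4\big(\|\Phi_w\|_4+\|\Psi_w\|_4\big)\leq2(2/3)^d\|G_w\|^2 .
\]
Now $\Psi_w^\top\Psi_w\in\mc K_d$ and $3\int\|G_w\|^2dw=\E\tr\tilde F\leq\sqrt r\,\|F\|$.
By sublinearity of the distance, $\dist(F_*,\mc K_d)\leq\delta\|F\|$. \qed
\end{pf}

\subsection{Approximation by squares of low degree}

\begin{thm}\label{thm:approx}
Let $L$ be a power of two and let $d$ be given by \eqref{eq:d}. For every $m$ and every PSD function
$F$ of order $r$ on $\{-1,1\}^m$,
\[
\dist(T_5F,\mc K_d)\leq2\sqrt r\,e^{-L}\|F\| .
\]
\end{thm}
\begin{pf}
Let $\Delta(t)$ be the supremum of $\dist(T_tF,\mc K_d)$ over the PSD functions of order $r$ with
$\|F\|\leq1$. Since $0\in\mc K_d$, we have $\Delta(t)\leq1$. For $t\geq4$, apply $T_{t-4}$ to the
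identity of Lemma~\ref{lem:step}. This operator does not increase the norm and maps $\mc K_d$ into
itself. Therefore
\begin{equation}\label{eq:renewal}
\Delta(t)\leq\delta+\sum_{j=0}^J\eta_j\Delta(t-\tau_j),\qquad t\geq4 .
\end{equation}
Moreover,
\begin{equation}\label{eq:half}
\sum_{j=0}^J\eta_je^{L\tau_j}\leq0.03\,e^2+2\sum_{j\geq1}\exp(-198\cdot2^j)\leq\frac12 .
\end{equation}
We claim that $\Delta(t)\leq2\delta+e^{-L(t-4)}$ for all $t\geq0$. This is clear for $t\leq4$.
If it holds up to some $t_0\geq4$, then \eqref{eq:renewal} and \eqref{eq:half} give
$\Delta(t)\leq\delta+\delta+\frac12e^{-L(t-4)}$ for $t_0\leq t\leq t_0+\tau_0$. The claim follows by
induction. Finally,
\[
\Delta(5)\leq4\sqrt r\,(2/3)^d+e^{-L}\leq2\sqrt r\,e^{-L}.\quad\text{\qed}
\]
\end{pf}

\section{Size analysis}\label{sec:size}

Given vectors $v_0,\dots,v_{q-1}\in[-1,1]^m$ and $0<\theta\leq1/900$, define
\begin{equation}\label{eq:Y}
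\mc Y\doteq\big\{y\in\{-1,1\}^m\mid|v_k^\top y|\leq\theta m\ \ \forall k\big\},\qquad
f_k(y)\doteq1-\frac{900}m\,v_k^\top y .
\end{equation}
Then $0\leq f_k\leq2$ on $\mc Y$. We write $\E_k$ for the average over $k=0,\dots,q-1$.

\subsection{A lower bound for semidefinite factorizations}

\begin{thm}\label{thm:rank}
Let $L\geq8$ be a power of two and $d=d(L)$. Assume that
\begin{enumerate}
\item[(a)] $\E_k\,v_k^S=0$ whenever $1\leq|S|\leq4d$;
\item[(b)] $\E_k|v_k|^2\geq m/2$;
\item[(c)] $q\geq\sum_{i\leq2d}\binom mi$ and $\theta^2m\geq4\ln q+15$.
\end{enumerate}
If $f_k(y)=\tr(F(y)Z_k)$ for all $k$ and all $y\in\mc Y$, with PSD matrices $F(y),Z_k$ of order $r$,
then $r\geq e^{L/2}$.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:scale} we may assume $|F(y)|\leq r$ and $|Z_k|\leq2$. Set $F(y)=0$ for
$y\notin\mc Y$, so that $F$ is a PSD function with $\|F\|\leq r$. Define
\[
P\doteq(T_5F)^{\leq2d},\qquad\Theta\doteq\E_k\tr\big(P(v_k)Z_k\big).
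\]

(\emph{Upper bound on $\Theta$})
Let $\beta$ be the fraction of sign vectors outside $\mc Y$. Hoeffding's inequality and (c) give
$\beta\leq2q\,e^{-\theta^2m/2}\leq1/(901q)$. On the whole cube we have
$\tr(F(y)Z_k)=f_k(y)-\varphi_k(y)$, where $\varphi_k$ equals $f_k$ outside $\mc Y$ and $0$ on
$\mc Y$. Since $|f_k|\leq901$, every coefficient of $\varphi_k$ has modulus at most
$901\beta\leq1/q$. By (c) there are at most $q$ coefficients of degree at most $2d$. Hence
$|(T_5\varphi_k)^{\leq2d}(v_k)|\leq1$. As $f_k$ is affine,
\[
\tr\big(P(v_k)Z_k\big)=1-\frac{900\,e^{-5}}m|v_k|^2-(T_5\varphi_k)^{\leq2d}(v_k).
\]
With (b), this gives $\Theta\leq2-450\,e^{-5}<-1$.

(\emph{Lower bound on $\Theta$})
Let $Q\in\mc K_d$ and $H=P-Q$. Then $H=(T_5F-Q)^{\leq2d}$, so $\|H\|\leq\|T_5F-Q\|$. The scalar
function $\psi(y)=|H(y)|^2$ on $\{-1,1\}^m$ has degree at most $4d$. Recall that the value of an
expansion at $v_k$ is an average over sign vectors. This has two consequences: $Q(v_k)\succeq0$, and
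$|H(v_k)|^2\leq\psi(v_k)$ by Jensen's inequality. By (a),
\[
\E_k|H(v_k)|^2\leq\E_k\psi(v_k)=\hat\psi(\emptyset)=\|H\|^2 .
\]
Therefore $\Theta\geq\E_k\tr(H(v_k)Z_k)\geq-2\|T_5F-Q\|$. Optimizing over $Q$ and applying
Theorem~\ref{thm:approx} gives $\Theta\geq-4r^{3/2}e^{-L}$.

The two bounds imply $r^{3/2}\geq e^L/4$. For $L\geq8$ this yields $r\geq e^{L/2}$. \qed
\end{pf}

\begin{cor}\label{cor:codes}
Fix $\kappa\in(0,1)$. Let $\mc C\subset\{0,1\}^m$ be a binary linear code of dimension at most
$10^{-7}m$ whose dual code has minimum distance at least $\kappa m$. Then $\conv\mc C$ has size
$\exp(\Omega(m/\ln^2m))$ as $m\to\infty$, with an implied constant that depends only on $\kappa$.
\end{cor}
\begin{pf}
Let the $v_k$ be the codewords written as sign vectors, and let $\theta=1/900$. Take the largest
power of two $L$ with $4d(L)<\kappa m$, so that $L=\Omega(m/\ln^2m)$. Condition (a) follows from the
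dual distance, and (b) is clear. By (a), the monomials of degree at most $2d$ are orthonormal on the
code, which gives the first part of (c). The second part holds for large $m$. For $y\in\mc Y$, the
function $v\mapsto1-900\,v^\top y/m$ is nonnegative on $\conv\{v_k\}$. Now apply
Lemma~\ref{lem:factor} and Theorem~\ref{thm:rank}. \qed
\end{pf}

For a suitable $\kappa$, the duals of the high-rate codes of~\cite{justesen} are an explicit family
of this kind.

\subsection{Vectors generated by oscillators}

To apply Theorem~\ref{thm:rank} to a plant, we let the index $k$ be time.

\begin{prop}\label{prop:osc}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\theta\leq1/900$ and
$\theta^2m\geq C_0\ln(1/\theta)$. Then there are an integer $q$ with $3\leq q\leq\exp(\theta^2m/4)$
and complex $q$th roots of unity $\omega_1,\dots,\omega_m$ such that, for
$v_k\doteq(\re\omega_1^k,\dots,\re\omega_m^k)$, every set $\mc S$ with
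\begin{equation}\label{eq:S}
\mc Y\subseteq\mc S\subseteq\{\xi\in\bbR^m\mid v_k^\top\xi\leq m/900\ \ \forall k\}
\end{equation}
has size at least
\[
\exp\Big(\frac{c_0\,\theta^2m}{\ln(1/\theta)\ln^2m}\Big)-1 .
\]
\end{prop}
\begin{pf}
Take $C_0=100\,d(8)$ and put $d_*=\theta^2m/(100\ln(1/\theta))$. Let $L\geq8$ be the largest power of
two with $d=d(L)\leq d_*$. Since $d(2L)>d_*$ and $8L\leq m$, we have $L>d_*/(8000\log_2^2m)$. Define
the odd integer
\[
q\doteq\sum_{i=0}^{4d}2^i\binom mi\leq\Big(\frac{em}{2d}\Big)^{4d}.
\]
The function $a\mapsto a\ln(em/(2a))$ is increasing for $a\leq m/2$. Also,
$\ln(em/(2d_*))\leq4\ln(1/\theta)$ because $\theta\leq1/900$. Hence
\[
4\ln q+15\leq17d\ln\frac{em}{2d}\leq68\,d_*\ln(1/\theta)\leq\theta^2m .
\]
This proves condition (c) of Theorem~\ref{thm:rank} and the bound on $q$.

We choose residues $a_1,\dots,a_m$ modulo $q$ greedily, as in the Gilbert--Varshamov construction.
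The residue $a_j$ must differ from every signed sum of at most $4d-1$ of its predecessors, including
the empty sum. Fewer than $q$ values are excluded, so the choice is possible. Consequently,
$\sum_{j\in S}\pm a_j\not\equiv0$ for all choices of signs whenever $1\leq|S|\leq4d$.

Let $\omega_j=\exp(2\pi\mathrm ia_j/q)$. Expanding $v_k^S=\prod_{j\in S}(\omega_j^k+\omega_j^{-k})/2$
and averaging over $k$ proves (a). Since $q$ is odd, $2a_j\not\equiv0$. Thus
$\E_k(\re\omega_j^k)^2=1/2$, which proves (b).

If $\mc S$ has size $r$, Lemma~\ref{lem:factor} factors $f_k(y)$ on $\mc Y$ with order $r+1$.
Theorem~\ref{thm:rank} gives $r+1\geq e^{L/2}$. \qed
\end{pf}

\section{A linear programming implementation}\label{sec:upper}

The upper bound combines two known ideas: the approximation of convex bodies through tensor powers,
due to Barvinok~\cite{barvinok}, and the interpolation of vertex controls~\cite{gutman}.

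\begin{thm}\label{thm:upper}
Let $(A,B)$ be stabilizable, let the constraints be symmetric, and let $\gamma\geq4$. There is a safe
formulation that satisfies \eqref{eq:sandwich}, consists of linear programs with time-varying data,
and has size at most $2\gamma^{4\lceil16n/\gamma^2\rceil}+1$. On its domain, the closed loop
satisfies $|x(k)|\leq b\mu^k|x(0)|$ for some $b>0$ and $\mu\in(0,1)$.
\end{thm}
\begin{pf}
A stabilizing linear feedback has an admissible invariant ellipsoid around the origin. Hence the
origin is interior to the symmetric convex set $\mc X_\infty$, and the closure $\mc B$ of
$0.6\,\mc X_\infty$ lies in $\mc X_\infty$.

Let $p=\lceil16n/\gamma^2\rceil$. The tensor powers $z=x^{\otimes p}$, $x\in\mc B$, span the space of
symmetric tensors. Its dimension is
\[
M=\binom{n+p-1}p\leq\big(e(1+n/p)\big)^p\leq(e\gamma^2/8)^p\leq(0.6\gamma)^{2p}.
\]
Let $\Sigma$ maximize the determinant over the convex hull of the $M\times M$ matrices $zz^\top$.
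Optimality gives $z^\top\Sigma^{-1}z\leq M$ for all these $z$. By Carath\'eodory's theorem, $\Sigma$
is a convex combination of the matrices associated with some points $x_1,\dots,x_l\in\mc B$, where
$l\leq M^2+1\leq\gamma^{4p}$. For $a\in\bbR^n$ and $x\in\mc B$, the Cauchy--Schwarz inequality gives
\[
(a^\top x)^{2p}\leq M\,(a^{\otimes p})^\top\Sigma\,a^{\otimes p}\leq M\max_i(a^\top x_i)^{2p}.
\]
Thus $\mc D\doteq\conv\{\pm x_i\}$ satisfies $\mc B\subseteq0.6\gamma\,\mc D$, which proves
\eqref{eq:sandwich}.

For each $i$ fix an admissible trajectory $(x_i(k),u_i(k))$ from $x_i$ that converges exponentially.
It is obtained by switching to the linear feedback once the ellipsoid is reached. Consider
\[
\bbP_k(x):\qquad\min_\lambda\sum_i|\lambda_i|\quad\text{s.t.}\quad
x=\sum_i\lambda_ix_i(k),\quad\sum_i|\lambda_i|\leq1,
\]
and apply $u=\sum_i\lambda_iu_i(k)$. After splitting $\lambda$ into positive and negative parts, this
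is a linear program with $2l+1$ inequalities, and its domain is $\mc D$. The state and input
constraints hold by symmetry and convexity. The optimal $\lambda$ is feasible at the next time, so the
optimal value does not increase. The initial value is at most a constant times $|x(0)|$, because the
origin is interior to $\mc D$. Finally, $|x(k)|$ is at most this value times $\max_i|x_i(k)|$. \qed
\end{pf}

\section{Worst-case examples}\label{sec:examples}

Both examples contain a bank of lightly damped oscillators. Let $q$, $\omega_j$, $v_k$ and $\mc Y$ be
as in Proposition~\ref{prop:osc}, and note that $v_k$ has period $q$. For an integer $\Gamma\geq1$ put
\[
\alpha\doteq1-\frac1{2q},\qquad\epsilon\doteq\frac1{8mq\Gamma}.
\]
Choose complex numbers $\zeta_j$ with $|\zeta_j-\alpha\omega_j|\leq\epsilon$, and consider
\begin{equation}\label{eq:osc}
z_j^+=\zeta_jz_j+\epsilon u_1,\qquad j\in[m],\quad|u_1|\leq1 .
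\end{equation}
Each complex variable $z_j$ stands for two real states. Since $|\zeta_j|\leq\bar\alpha\doteq1-1/(4q)$,
the oscillators are asymptotically stable. As $q\leq e^m$, all coefficients can be taken rational
with $O(m+\ln\Gamma)$ bits.

\begin{lem}\label{lem:output}
Let $z(0)=\xi\in[-1,1]^m$ be real, and let
$\varrho(k)\doteq\sum_j\re z_j(k)-\alpha^kv_k^\top\xi$. If $u_1\equiv0$, then
$|\varrho(k)|\leq1/(2\Gamma)$ for all $k$. For any input with $|u_1|\leq1$ and any $k<q$, we have
$|\varrho(k)|\leq5/(8\Gamma)$ and $\alpha^k\geq1/2$.
\end{lem}
\begin{pf}
We have $|\zeta_j^k-\alpha^k\omega_j^k|\leq k\bar\alpha^{k-1}\epsilon\leq4q\epsilon$. Summing over $j$
gives the first claim. For $k<q$ the input adds at most $mq\epsilon=1/(8\Gamma)$, and
$\alpha^k\geq1-k/(2q)$. \qed
\end{pf}

\subsection{Example 1: symmetric constraints}

\begin{thm}\label{thm:sym}
There is an absolute constant $c>0$ with the following property. For all $n\geq4$ and $\gamma\geq1$
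there is an asymptotically stable plant with $\bbX=[-1,1]^n$, $\bbU=[-1,1]$ and rational coefficients
of $O(n)$ bits, for which every set $\mc D$ satisfying \eqref{eq:sandwich} has size at least
\[
c\,\exp\Big(\frac{c\,n}{\gamma^2\ln(2\gamma)\ln^2n}\Big).
\]
In particular, this bound holds for every safe convex formulation that is feasible on
$\gamma^{-1}\mc X_\infty$.
\end{thm}
\begin{pf}
Let $m=\lfloor(n-1)/2\rfloor$, $\theta=1/(7200\gamma)$ and $\Gamma=1$. Note that
$\ln(1/\theta)\leq13\ln(2\gamma)$. If $\theta^2m<C_0\ln(1/\theta)$, then $n/(\gamma^2\ln(2\gamma))$ is
bounded by an absolute constant. The stated bound is then at most $1$ for small $c$, and there is
nothing to prove. Otherwise, let the plant consist of \eqref{eq:osc}, the state
\[
\sigma^+=\sum_{j=1}^m\re z_j ,
\]
and, if $n$ is even, one more state whose successor is $0$. It is asymptotically stable. For
$\xi\in\bbR^m$, let $x[\xi]$ be the state with $z=\xi$ and all other components zero.

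Let $y\in\mc Y$ and $\xi=y/(2\theta m)$. Then $\xi\in[-1,1]^m$ and $|v_k^\top\xi|\leq1/2$ for all $k$.
With zero input we have $|z_j(k)|\leq1$, and $|\sigma(k)|\leq1$ by Lemma~\ref{lem:output}. Hence
$x[\xi]\in\mc X_\infty$. Dividing by $\gamma$ gives $x[3600\,y/m]\in\mc D$.

Conversely, let $x[\xi]\in\mc D\subseteq\mc X_\infty$. Then $\xi\in[-1,1]^m$, and some admissible input
keeps $\sigma(k+1)\leq1$. Lemma~\ref{lem:output} gives $\alpha^kv_k^\top\xi\leq13/8$, and so
$v_k^\top\xi\leq4$, for all $k<q$.

Therefore $\mc S=\{m\xi/3600\mid x[\xi]\in\mc D\}$ satisfies \eqref{eq:S}. Its size is at most that of
$\mc D$, and Proposition~\ref{prop:osc} gives the result. \qed
\end{pf}

\subsection{Example 2: a one-sided input}

The next plant has the same input set as the first example of~\cite{source}, up to the order of the
two inputs.

\begin{thm}\label{thm:onesided}
There is an absolute constant $c>0$ with the following property. For all $n\geq4$ and $\gamma\geq1$
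there is an asymptotically stable plant with $\bbX=[-1,1]^n$, $\bbU=[-1,1]\times[0,1]$ and rational
coefficients of $O(n+\ln\gamma)$ bits, for which the origin is interior to $\mc X_\infty$ and every set
$\mc D$ satisfying \eqref{eq:sandwich} has size at least $c\exp(cn/\ln^2n)$.
\end{thm}
\begin{pf}
Let $m=\lfloor(n-2)/2\rfloor$, $\theta=1/9000$ and $\Gamma=\lceil\gamma\rceil$. By decreasing $c$, we
may assume that $n$ is large enough for Proposition~\ref{prop:osc} to apply. Let the plant consist of
\eqref{eq:osc}, the states
\[
h^+=\alpha h,\qquad\sigma^+=\Gamma\Big(\sum_{j=1}^m\re z_j-h+2u_2\Big),\qquad u_2\in[0,1],
\]
and, if $n$ is odd, one more state whose successor is $0$. It is asymptotically stable and
$0\in\bbU$, so the origin is interior to $\mc X_\infty$. Let $x[\xi,h_0]$ be the state with $z=\xi$,
$h=h_0$ and all other components zero.

Let $y\in\mc Y$ and $\xi=y/(2\theta m)$. Starting from $x[\xi,1]$, apply $u_1=0$ and
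$u_2(k)=\alpha^k(1-v_k^\top\xi)/2\in[0,1]$. Then $\sigma(k+1)=\Gamma\varrho(k)$, which has modulus at
most $1/2$. The trajectory is admissible and converges to the origin. Dividing by $\gamma$ gives
$x[4500\,y/(\gamma m),1/\gamma]\in\mc D$.

Conversely, let $x[\xi,1/\gamma]\in\mc D$. Some admissible input keeps $\sigma(k+1)\leq1$. Since
$u_2\geq0$, Lemma~\ref{lem:output} gives
\[
\alpha^k\big(v_k^\top\xi-1/\gamma\big)\leq\frac{13}{8\Gamma},\qquad k<q .
\]
Hence $v_k^\top\xi\leq5/\gamma$.

Therefore $\mc S=\{\gamma m\xi/4500\mid x[\xi,1/\gamma]\in\mc D\}$ satisfies \eqref{eq:S}. Its size is
at most that of $\mc D$. Since $\theta$ does not depend on $\gamma$, Proposition~\ref{prop:osc} gives
the result. \qed
\end{pf}

\subsection{Further discussion on the bounds}

By Theorem~\ref{thm:sym}, a size polynomial in $n$ can suffice for all plants with symmetric
constraints only if $\gamma=\Omega(\sqrt n/\ln^2n)$. By Theorem~\ref{thm:upper}, it does suffice for
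$\gamma=4\sqrt n$ and stabilizable plants.

On Example~1, a plain time-invariant PCLF already has nearly the optimal exponent. Take
$\zeta_j=\alpha\omega_j$, which the proof of the lower bound allows. Let $\mc P$ be the set of
$x\in\bbX$ such that, for all $j\in[m]$ and $k<q$,
\[
\Big|\sum_{i=1}^m\re(\omega_i^kz_i)\Big|\leq\alpha,\qquad
|\re(\omega_j^kz_j)|\leq1,\qquad|\im(\omega_j^kz_j)|\leq1 .
\]
Zero input maps $\mc P$ into $\alpha\mc P$, so $\mc P$ is the level set of a PCLF. For
$x\in\mc X_\infty$, each left-hand side is at most $2(1+mq\epsilon)=9/4$. Since $\alpha\geq3/4$, we get
$\frac13\mc X_\infty\subseteq\mc P$. The number of inequalities is $O(nq)=O(n\exp(n/\gamma^2))$.
For $\gamma\geq3$, auxiliary variables and semidefinite constraints can thus improve on the
short-horizon controllers of~\cite{source} for this plant only by a factor $O(n)$ and by logarithmic
factors in the exponent.

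The proof of Theorem~\ref{thm:sym} remains valid when the input is removed. The same bound therefore
holds for the maximal output admissible sets of~\cite{gilbert}.

The results have some limits. The lower bounds are worst-case and asymptotic, with very small
constants, and the plants have very slow decay. They concern the domain certified by feasibility of a
convex problem. They do not rule out a small controller that works on a large set without certifying
it, nor small formulations with nonconvex constraints or other cones. Theorem~\ref{thm:upper} bounds the
on-line problem, but not the effort needed to compute or store its time-varying data.

\section{Conclusions}\label{sec:conclusions}

PCLFs make the guaranteed DoA of linear MPC independent of the horizon, but in the worst case no choice
of terminal ingredients makes a large DoA cheap. Under symmetric constraints and for
$4\leq\gamma\leq\sqrt n$, the smallest safe convex formulation that covers $\gamma^{-1}\mc X_\infty$,
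with time-varying data allowed, has worst-case size exponential in $n/\gamma^2$, up to logarithmic
factors in the exponent. This holds for linear, quadratic and semidefinite programs alike. With a
one-sided input, the worst-case size is at least $c\exp(cn/\ln^2n)$ for every $\gamma$.

Two questions remain open. The first is whether the squared logarithm in \eqref{eq:d} can be removed,
which would give the lower bound $\exp(\Omega(n))$ for fixed $\gamma$. The second is whether the size in
Theorem~\ref{thm:upper} can be attained for every plant with time-invariant data.

\end{document}
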